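# Probabilistic Forecasting from a Point Mass: A Sharp Well-Posedness Window around the Föllmer Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant forecasts by solving a stochastic differential equation (SDE) that starts at the observed state. Its diffusion coefficient $g_s$ can be retuned after training, but the drift may then be singular at the starting point. We ask for which $g_s$ the SDE still determines the forecast. Suppose that the interpolant has noise schedule $\sigma_s$ and that its weight on the future state vanishes to order $p$ at $s=0$. In dimension $d\ge2$, we prove that the SDE has a unique solution for every target with finite second moment if and only if $\sigma_0\le g_0\le(2p-1)\sigma_0$. The Föllmer coefficient is the geometric mean of the two endpoints. Below the window, uniqueness fails for Gaussian targets. Above it, we construct smooth targets with stretched-exponential tails for which the exact drift admits a second solution whose forecast misses almost all of the target's mass. In dimension one the upper restriction disappears, and the sharp condition is $g_0\ge\sigma_0$.

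## 1. Introduction

A probabilistic forecast is a sample from the law of the future state of a system given its present state $x_0$. Chen et al. (2024) produce such samples with an SDE in a fictitious time $s\in[0,1]$, started at $x_0$. One learned drift gives a whole family of SDEs, indexed by a diffusion coefficient $g_s$. The member that is least sensitive to estimation error, in Kullback–Leibler (KL) divergence on paths, is a Föllmer process.

These SDEs are justified by checking that the law of the interpolant solves their Fokker–Planck equation. This produces one correct solution. It does not exclude others, because the drift need not be Lipschitz, or even bounded, near the starting point. We therefore ask: *for which diffusion coefficients does the SDE determine the forecast, whatever the target?*

One expects trouble when the noise is too weak, since a point mass cannot spread without it. The surprise is that strong noise also destroys uniqueness. Our **main contributions** are:

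- We determine, in every dimension, the diffusion coefficients for which the SDE is well posed for all targets. They include the untuned coefficient and the Föllmer coefficient.
- For $d\ge2$, we show that they are exactly the tunings that do not increase the KL weight of Chen et al. (2024) at $s=0$.
- We construct solutions with excess noise whose forecasts are nearly singular to the target, and show that none exist in dimension one.
- We identify $1/p$ as the sharp tail exponent that rules out these solutions.

## 2. Related Work

**Generative SDEs with a point source.** Chen et al. (2024) build on the interpolants of Albergo et al. (2023) and the process of Föllmer (1986). Their tuning theorem requires $g_0=\sigma_0$, and their analysis of the drift at $s=0$ requires exponential tails. The closest later work is Chen and Vanden-Eijnden (2026). Its main results concern Gaussian convolutions of compactly supported laws, for which the untuned drift is globally Lipschitz. Its appendices discuss exponential tails and the singular Föllmer drift.

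Grenioux et al. (2024) treat a version of the untuned equation by comparison with Wiener measure. Such a comparison identifies the solutions along which the drift is square integrable, a property we do not assume. Damsholt et al. (2026) study other point-mass schedules, assuming uniqueness and placing the initial randomness in the initial drift. To our knowledge, neither an upper threshold for uniqueness nor its dependence on dimension has been considered.

**Singular SDEs and loss of memory.** For Gaussian targets the SDE is linear, and the lower threshold is an instance of the non-uniqueness studied by Jeulin and Yor (1990). We claim no novelty for that mechanism. Strasman et al. (2026) prove that reverse diffusions forget their initial condition by combining a Lyapunov function with local mixing. Our main uniqueness proof has the same outline. Their dissipativity assumption forces sub-Gaussian tails, so we need a different Lyapunov function.

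**Borrowed tools.** We use the density estimate of Nash (1958), and a one-dimensional intertwining in the spirit of Bonnefont and Joulin (2014). The counterexample uses two ideas from smooth dynamics: prescribing the linearization along an orbit (Franks, 1971), and lowering a Lyapunov exponent by exchanging expanding and contracting directions (Mañé's method; see Bochi, 2002).

## 3. Setup and Main Results

### 3.1. The Forecasting SDE

Fix $x_0\in\mathbb R^d$. A *target* is a probability measure $\mu$ on $\mathbb R^d$ with finite second moment, representing the law of the future state given $x_0$. The interpolant is

$$I_s=\alpha_sx_0+\beta_sx_1+\sigma_sW_s,$$

where $x_1\sim\mu$ is independent of the Wiener process $W$. For $0<s<1$, let $\rho_s$ be the density of $I_s$.

**Assumption 3.1.** The functions $\alpha,\beta,\sigma\in C^1([0,1])$ satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=\sigma_1=0$, $\dot\beta>0$ on $(0,1]$, and $\dot\sigma<0$. The function $g$ is continuous and positive on $[0,1)$, and $g^2/\sigma$ is bounded. For some integer $p\ge1$,

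$$s\dot\beta_s/\beta_s=p+O(s),\qquad g_s=g_0+O(s)\qquad(s\to0).$$

This is assumed throughout. It covers every smooth admissible $\beta$ that vanishes to finite order at $0$. Set

$$r_s=\sqrt s\,\sigma_s,\qquad \Gamma_s=r_s^2\frac{d}{ds}\log\frac{\beta_s^2}{r_s^2}=(2p-1)\sigma_0^2+O(s).$$

Written in terms of the score, the SDE of Chen et al. (2024) is

$$dX_s=b^g_s(X_s)\,ds+g_s\,dW_s,\qquad X_0=x_0,\tag{1}$$

$$b_s^g(x)=\dot\alpha_sx_0+\frac{\dot\beta_s}{\beta_s}(x-\alpha_sx_0)+\frac{g_s^2+\Gamma_s}{2}\nabla\log\rho_s(x).$$

The untuned choice is $g=\sigma$, and the Föllmer choice is $g^{\rm F}=|\Gamma|^{1/2}$.

A *solution* is a continuous adapted process on $[0,1)$, on some filtered probability space, that starts at $x_0$ and satisfies (1) on compact subintervals of $(0,1)$. It is *exact* if $X_s\sim\rho_s$ for all $s\in(0,1)$. Our uniqueness results hold in this wide class. Every solution we construct also satisfies $\int_0^1|b^g_s(X_s)|\,ds<\infty$ almost surely, and so solves (1) in the usual sense on $[0,1]$.

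**Proposition 3.2.** *For every target an exact solution exists, and it has a limit $X_1\sim\mu$. Two exact solutions driven by the same $W$ coincide. A solution is exact if and only if $(X_s-x_0)/\sqrt s$ is tight as $s\to0$.*

The proof is in Appendix A. We call (1) *well posed* if every solution is exact. In that case pathwise uniqueness holds. Otherwise even uniqueness in law fails.

### 3.2. The Well-Posedness Window

**Theorem 3.3.** *The SDE (1) is well posed for every target on $\mathbb R^d$ if and only if*

$$\sigma_0\le g_0\quad(d=1),\qquad\qquad \sigma_0\le g_0\le(2p-1)\sigma_0\quad(d\ge2).$$

Sufficiency is proved in Appendices B.1 and B.2. Necessity follows from the next result, which shows that the extra solutions change the forecast itself.

**Theorem 3.4.**

*(a) If $g_0<\sigma_0$ and $\mu=\mathsf N(0,I)$, then for every $y\in\mathbb R^d$ there is a solution with $X_1\sim\mathsf N(y,I)$.*

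*(b) Let $d\ge2$, $g_0>(2p-1)\sigma_0$, $0<\gamma<1/p$ and $\epsilon>0$. There are a target $\mu$, with smooth positive density and $\int e^{|x|^\gamma}\mu(dx)<\infty$, and a solution such that*

$$d_{\rm TV}(\operatorname{Law}(X_1),\mu)\ge1-\epsilon.$$

The proof is in Appendix C. Informally, the solution in (b) leaves $x_0$ faster than $\sqrt s$, so the drift reads it as heading for a very remote future state. Strong noise comes with a strong score correction, which keeps revising this destination toward less remote states. Above the window the revision is fast enough to bring the destination in from infinity.

This requires tails of intermediate weight, as the following result shows (Appendix B.3).

**Theorem 3.5.** *The SDE (1) is well posed in each of the following cases.*

*(a) $g_0\ge\sigma_0$, and $\int e^{c|x|^{1/p}}\mu(dx)<\infty$ for some $c>0$.*

*(b) $g_0>0$ is arbitrary, and $\mu$ has a density bounded below by $c(1+|x|)^{-A}$ for some $c,A>0$.*

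By Theorem 3.4(b), the exponent $1/p$ cannot be lowered when $d\ge2$.

### 3.3. Connection with KL Optimization and Föllmer Processes

Let $L_s$ be the mean-square error of the learned untuned drift. Chen et al. (2024) compute the path KL divergence between the exact and learned processes. In our notation it is

$$\int_0^1\mathcal K_s(g)L_s\,ds,\qquad \mathcal K_s(g)=\frac{(\Gamma_s+g_s^2)^2}{2g_s^2(\Gamma_s+\sigma_s^2)^2}.$$

**Corollary 3.6.** *For $d\ge2$, (1) is well posed for every target if and only if $\mathcal K_0(g)\le\mathcal K_0(\sigma)$. The value $g_0^{\rm F}$ is the geometric mean of the endpoints of the window.*

Indeed, the inequality is equivalent to $(g_0-\sigma_0)(g_0\sigma_0-\Gamma_0)\le0$, and $\Gamma_0=(2p-1)\sigma_0^2$. Thus a criterion designed for estimation error also decides uniqueness when there is no estimation error.

## 4. Illustrations

For the schedules of Chen et al. (2024), with $\sigma_s=\varepsilon(1-s)$, the results read as follows.

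| $\beta_s$ | $g_0^{\rm F}$ | Window, $d=1$ | Window, $d\ge2$ | Critical tail exponent |
|---|---|---|---|---|
| $s$ | $\varepsilon$ | $[\varepsilon,\infty)$ | $\{\varepsilon\}$ | $1$ |
| $s^2$ | $\sqrt3\,\varepsilon$ | $[\varepsilon,\infty)$ | $[\varepsilon,3\varepsilon]$ | $1/2$ |

With $\beta_s=s$ and $d\ge2$, any change in the initial noise level loses uniqueness for some target. With $\beta_s=s^2$ there is a factor of three of room. The singular Föllmer SDE for that schedule, which their tuning theorem excludes, is well posed for every target.

## 5. Conclusion and Future Work

Beyond dimension one, the freedom to tune the diffusion at a point source is limited on both sides, and the Föllmer coefficient lies at the geometric center of the allowed range. Our results concern the continuous equation with the exact drift. We do not claim that a particular numerical scheme selects a spurious solution. It remains to find which learned drifts and discretizations preserve the tightness condition of Proposition 3.2, and to treat schedules with no definite order of vanishing.

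## A. Details on the Forecasting SDE

Constants $c,C>0$ may change from line to line.

### A.1. Change of Variables

Fix $s_1>0$ so small that $\Gamma>0$ on $[0,s_1]$ and $u_1:=\log(\beta_{s_1}^2/r_{s_1}^2)\le-1$. For $s\le s_1$ put

$$u=\log\frac{\beta_s^2}{r_s^2},\qquad Z_u=\frac{X_s-\alpha_sx_0}{r_s},\qquad \lambda_u=\frac{g_s^2}{\Gamma_s},\qquad\kappa=\frac1{2p-1}.$$

Then $s\asymp e^{\kappa u}$, the function $\lambda_u$ is bounded above and away from zero, and

$$\lambda_u=\lambda+O(e^{\kappa u}),\qquad \lambda=\kappa g_0^2/\sigma_0^2.$$

The two-sided window of Theorem 3.3 is $\kappa\le\lambda\le1/\kappa$. Define

$$F_u(z)=-\log\int e^{-|z-e^{u/2}x|^2/2}\mu(dx).$$

Exactness means that $Z_u$ has density $\pi_u=(2\pi)^{-d/2}e^{-F_u}$. After normalization, the integrand above defines a posterior law for $\xi=e^{u/2}x$. Let $M_u(z)$ be its mean. Its covariance is $\nabla M_u(z)$, whose trace we denote by $T_u(z)$. Differentiation gives

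$$\nabla F=z-M,\qquad\Delta F=d-T,\qquad\partial_uF=\tfrac12\big(|\nabla F|^2+T-z\cdot\nabla F\big).\tag{2}$$

Since $du=\Gamma_sr_s^{-2}ds$, equation (1) becomes

$$dZ_u=f_u(Z_u)\,du+\sqrt{\lambda_u}\,dB_u,\qquad f_u(z)=\frac z2-\frac{1+\lambda_u}2\nabla F_u=-\frac{\lambda_u}2z+\frac{1+\lambda_u}2M_u,\tag{3}$$

where $B$ has standard Brownian increments. The condition $X_0=x_0$ becomes

$$e^{\kappa u}|Z_u|^2\to0\quad\text{a.s. as }u\to-\infty.\tag{4}$$

For $u$ bounded above,

$$|\nabla F_u|^2+T_u\le2F_u\le|z|^2+C(1+e^u|z|^2).\tag{5}$$

Both bounds follow from Jensen's inequality. For the first, the posterior mean of $e^{|z-\xi|^2/2}$ equals $e^{F}$. For the second, $2F\le\int|z-e^{u/2}x|^2d\mu$.

The posterior mean of $|\xi|^2$ is at most $Ce^{u+F}$. Hence

$$M_u\to0\quad\text{and}\quad T_u\to0\quad\text{locally uniformly as }u\to-\infty.\tag{6}$$

By (5), $b^g$ is locally Lipschitz with linear growth on compact subintervals of $(0,1)$. So from any positive time, (1) has a unique strong solution. Because the noise is additive, these solutions form a flow of diffeomorphisms. Near $s=0$, (5) gives

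$$|b^g_s(X_s)|\le C(1+|Z_u|)/\sqrt s.\tag{7}$$

### A.2. Proof of Proposition 3.2

**Lemma A.1.** *A solution is exact if $\lim_{K\to\infty}\liminf_{u\to-\infty}\mathbb P(|Z_u|>K)=0$.*

*Proof.* The densities $\rho_s$ solve the Fokker–Planck equation of (1). The superposition principle (Trevisan, 2016, Theorem 2.5) says that a weakly continuous probability solution, against which the coefficients are integrable, gives the marginals of a solution of the martingale problem. Hence the transition kernels of (1) carry $\rho_s$ to $\rho_{s'}$ for $0<s<s'<1$. In particular, $d_{\rm TV}(\operatorname{Law}(X_s),\rho_s)$ is nonincreasing.

Fix $\eta>0$. Choose $K$ and $t_n\to-\infty$ with $\mathbb P(|Z_{t_n}|>K)\le\eta$. Let $Y$ solve (3) with $M$ replaced by $0$. This is an Ornstein–Uhlenbeck process with invariant law $\mathsf N(0,I)$. We can choose $L$, and then $K'$, so that for every starting time and every starting point with $|z|\le K$:

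- after time $L$, the law of $Y$ is within $\eta$ of $\mathsf N(0,I)$;
- during that time, $Y$ leaves the ball of radius $K'$ with probability at most $\eta$.

Start $Z$ and $Y$ from $z$ at time $t_n$, run them for time $L$, and stop them on leaving this ball. By (6) and Girsanov's theorem, the distance between their path laws tends to zero, uniformly in $|z|\le K$. Also $\pi_u\to\mathsf N(0,I)$ in total variation. Thus

$$\limsup_n d_{\rm TV}(\operatorname{Law}(Z_{t_n+L}),\pi_{t_n+L})\le4\eta.$$

Monotonicity completes the proof. ∎

Since $(X_s-x_0)/\sqrt s=\sigma_sZ_u+O(\sqrt s)$, the tightness criterion follows.

*Existence.* Kolmogorov's theorem gives a process on $(0,1)$ with marginals $\rho_s$ and the transition kernels of (1). Its driving Wiener process is recovered from the equation. By linear growth, $\mathbb E\sup_{[u-1,u]}|Z|^2\le C$ for $u\le u_1$. Borel–Cantelli gives $|Z_u|=O(|u|)$ almost surely. This proves (4) and, by (7), integrability of the drift at $0$.

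Near $s=1$ we have $\mathbb E|\nabla\log\rho_s(X_s)|\le\sqrt d/r_s$ and $g_s^2+|\Gamma_s|\le C\sigma_s$. So the drift is integrable there too, and $X_1$ exists and has law $\mu$.

*Pathwise uniqueness.* Let $Z,\tilde Z$ be exact solutions with the same noise. Set $K_u=\sup\{T_u(z):|z|\le|Z_u|\vee|\tilde Z_u|\}$. The variables $|Z_u|^2$ and $|\tilde Z_u|^2$ are uniformly integrable, so (5) and (6) give $\mathbb EK_u\to0$. For $t<u$,

$$|Z_u-\tilde Z_u|\le|Z_t-\tilde Z_t|\exp\int_t^u(-c+CK_{t'})\,dt'.$$

The right side tends to zero in probability as $t\to-\infty$. ∎

### A.3. A Volume Estimate

**Lemma A.2.** *For any solution, $Z_u$ has a density of $L^2$ norm at most $C$, for all $u\le u_1$. Moreover, there is an a.s. finite random variable $\Theta$ such that*

$$\int_u^{u_1}T_t(Z_t)\,dt\le\Theta|u|\qquad(u\le u_1).$$

*Proof.* We have $\nabla\cdot f_u=-\lambda_ud/2+(1+\lambda_u)T_u/2\ge-C$. Start (3) from a smooth compactly supported density, and kill it on leaving a large ball. Its density $\nu$ satisfies

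$$\frac d{du}\|\nu\|_2^2=-\lambda_u\|\nabla\nu\|_2^2-\int\nu^2\,\nabla\cdot f_u\le-c\|\nu\|_2^{2+4/d}+C\|\nu\|_2^2,$$

by Nash's inequality $\|\nu\|_2^{2+4/d}\le C\|\nabla\nu\|_2^2\|\nu\|_1^{4/d}$. After one unit of time, $\|\nu\|_2\le C$, whatever the ball and the initial density. Enlarging the ball and approximating an arbitrary initial law weakly proves the first claim.

For an integer $j>|u_1|$, let $\varphi$ be the flow from time $-j$ to $u_1$. Its Jacobian is $J=\exp\int\nabla\cdot f$, with the integral taken along the trajectory. By change of variables, the set $\{z:|\varphi(z)|\le j,\ J(z)\ge e^j\}$ has volume at most $Cj^de^{-j}$. This set is independent of $Z_{-j}$, so it contains $Z_{-j}$ with probability at most $C(j^de^{-j})^{1/2}$.

Since $|Z_{u_1}|\le j$ eventually, Borel–Cantelli gives $\int_{-j}^{u_1}\nabla\cdot f_t(Z_t)\,dt\le j$ for all large $j$. The second claim follows. ∎

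## B. Proofs of Uniqueness

### B.1. The Two-Sided Window

Assume $\kappa\le\lambda\le1/\kappa$, and let $Z$ be any solution. Write

$$R=\tfrac12|Z_u|^2,\qquad Q(\lambda)=\frac{(1+\lambda)^2}{4\lambda},\qquad S=\sup_{u\le u_1}e^{\kappa u}|Z_u|^2.$$

By (4), $S<\infty$ almost surely. For positive deterministic weights $w_u,v_u$, let $G_u=w_uF_u(Z_u)-v_uR$. By (2) and (3), the drifts of $F_u(Z_u)$ and $R$ are respectively

$$\frac{\lambda_ud}2+\frac{1-\lambda_u}2T-\frac{\lambda_u}2|\nabla F|^2\qquad\text{and}\qquad\frac{\lambda_ud}2+R-\frac{1+\lambda_u}2Z\cdot\nabla F.$$

Set $Y=w\nabla F-\frac{1+\lambda_u}{2\lambda_u}vZ$. Completing the square gives

$$\begin{aligned}dG={}&\Big\{w'(F-R)+\Big[w'-v'-v+Q(\lambda_u)\frac{v^2}w\Big]R\\&\quad+\frac{\lambda_ud}2(w-v)+\frac{1-\lambda_u}2wT-\frac{\lambda_u}{2w}|Y|^2\Big\}du+d\mathcal M,\end{aligned}\tag{8}$$

where $d\mathcal M=\sqrt{\lambda_u}\,\big(Y+\frac{1-\lambda_u}{2\lambda_u}vZ\big)\cdot dB$.

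For $n\ge2|u_1|$, let $\ell_u=(1+e^{-\kappa(u+n)})^{-1}$. Then $\ell'=\kappa\ell(1-\ell)$ and $e^{\kappa u}\le2\ell_u$. Choose

$$(w,v)=(p\ell,\ell)\quad\text{if }p\ge2,\qquad\qquad(w,v)=(2,2-\ell)\quad\text{if }p=1.$$

Constants below do not depend on $n$. When $p=1$ we have $\lambda=1$, so $|1-\lambda_u|\le Ce^u$. In both cases, therefore,

$$0\le w'\le C\ell,\qquad0\le w-v\le C\ell,\qquad w|1-\lambda_u|\le C\ell.$$

We next bound the square bracket in (8).

- If $p\ge2$, the window gives $Q(\lambda)\le Q(\kappa)=p^2\kappa$. The bracket is at most
$$(p-1)\kappa\ell(1-\ell)-\ell+p\kappa\ell+C\ell e^{\kappa u}=-(p-1)\kappa\ell^2+C\ell e^{\kappa u}.$$
- If $p=1$, then $Q(\lambda_u)\le1+Ce^{2u}$. The bracket is at most
$$\ell(1-\ell)-(2-\ell)+\tfrac12(2-\ell)^2+Ce^{2u}\le-\tfrac12\ell^2+C\ell e^{u}.$$

By (5), $F-R\le C(1+S)$. Also $d\langle\mathcal M\rangle\le C(|Y|^2+\ell^2R)\,du$. Hence, for small $c>0$,

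$$dG\le\big\{C\ell(1+S+T)-c\ell^2|Z|^2\big\}du+d\mathcal M-c\,d\langle\mathcal M\rangle.\tag{9}$$

By (4), choose a deterministic $t_n\le-n$ such that $e^{\kappa(n+t_n)}|Z_{t_n}|^2\le1$ with probability at least $1-1/n$. We integrate (9) over $[t_n,u_1]$ and use three bounds.

- On the event just described, $G_{t_n}=w(F-R)+(w-v)R\le C(1+S)$. Also $G_{u_1}\ge-|Z_{u_1}|^2$.
- By the exponential supermartingale inequality, the increment of $\mathcal M-c\langle\mathcal M\rangle$ exceeds $n$ with probability at most $e^{-2cn}$.
- By Fubini's theorem and Lemma A.2,
$$\int_{-\infty}^{u_1}\ell(1+T)\,du\le(1+\Theta)\int_{-\infty}^{u_1}\ell'_t\,|t|\,dt\le C(1+\Theta)n.$$

Since $\ell\ge1/2$ on $[-n,u_1]$, there is an a.s. finite variable $\Xi$, the same for all $n$, such that

$$\mathbb P\Big(\frac1n\int_{-n}^{u_1}|Z_u|^2du\le\Xi\Big)\to1.\tag{10}$$

Consequently,

$$\frac2n\int_{-n}^{-n/2}\mathbb P(|Z_u|>K)\,du\le o(1)+\mathbb E\min(1,2\Xi/K^2).$$

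Letting $n\to\infty$ and then $K\to\infty$ verifies the hypothesis of Lemma A.1. ∎

### B.2. Dimension One

Given B.1, it suffices to treat $\lambda>1$. In this subsection, primes denote derivatives in $z$.

Fix $q$ with $(1+\lambda)/2<q<\lambda$, and let $q_*=q/(q-1)$. Take any $t\le u_1$ so negative that $1\le(1+\lambda_u)/2\le q$ for all $u\le t$. For $\psi\in C_c^\infty(\mathbb R)$, set $\phi=F_t'\psi-\psi'$. We will prove that

$$\mathbb E\phi(Z_t)=0.\tag{11}$$

Since $\psi$ is arbitrary, (11) says that $e^{F_t}\operatorname{Law}(Z_t)$ has zero distributional derivative. Thus $Z_t\sim\pi_t$ for all sufficiently negative $t$, and the solution is exact.

Let $\varphi$ be the flow from $u$ to $t$, and let $\phi_u(z)=\mathbb E\phi(\varphi(z))$. We claim that for integers $N\ge1$,

$$\|\phi_u\|_{L^{q_*}(-N,N)}\le CNe^{\lambda u/(2q)}+CN^{-1/q_*},\tag{12}$$

with $C$ independent of $u$ and $N$.

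First suppose that $\mu$ has compact support, so that all spatial derivatives of $f$ are bounded. Put

$$\mathcal L=\partial_u+f\partial_z+\tfrac12\lambda_u\partial_z^2,\qquad U=f'-T=-\tfrac12-\tfrac12(\lambda_u-1)F''.$$

From (2) we get $\lambda_uF''+f'=-U$ and $\mathcal LF'=F'U-U'$. These give the intertwining identity

$$\mathcal L\,(F'-\partial_z)=(F'-\partial_z)\,(\mathcal L+U).$$

Define $\psi_u(z)=\mathbb E[\psi(\varphi(z))\exp\int_u^tU]$, with the integral taken along the trajectory. By the Feynman–Kac formula, $(\mathcal L+U)\psi_u=0$. The intertwining identity and Itô's formula then give $\phi_u=F_u'\psi_u-\psi_u'$.

Since $q\ge(1+\lambda_u)/2$ and $T\ge0$, we have $U\le f'/q_*-\lambda_u/(2q)$. Also $\varphi'=\exp\int_u^tf'$. Jensen's inequality and change of variables yield

$$\|\psi_u\|_{q_*}\le Ce^{\lambda u/(2q)}\Big(\mathbb E\int|\psi(\varphi(z))|^{q_*}\varphi'(z)\,dz\Big)^{1/q_*}=Ce^{\lambda u/(2q)}\|\psi\|_{q_*}.$$

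Because $\varphi$ is increasing, the total variation of the function $\phi_u$ is at most that of $\phi$.

Partition $[-N,N]$ into intervals $I$ of length $1/N$. On each, take a smooth bump $\chi\ge0$ with integral one, $\chi\le CN$ and $|\chi'|\le CN^2$. Then $\int\chi\phi_u=\int(F_u'\chi+\chi')\psi_u$, and $|F_u'|\le CN$ by (5). Therefore

$$\sup_I|\phi_u|\le CN^2\int_I|\psi_u|+\operatorname{Var}_I\phi_u.$$

Raising this to the power $q_*$, multiplying by $|I|$ and summing over $I$ proves (12).

For general $\mu$, apply (12) to its normalized restrictions to growing intervals. The constants are uniform. The functions $F$ and their derivatives converge locally uniformly, and hence so do the flows. Thus (12) passes to the limit.

Now take $N=\lceil e^{-u/2}\rceil$ and let $u\to-\infty$. The right side of (12) tends to zero because $q<\lambda$. By (4) and $\kappa\le1$, we have $\mathbb P(|Z_u|>N)\to0$. The density bound of Lemma A.2 then gives $\phi_u(Z_u)\to0$ in probability. These variables are uniformly bounded and have expectation $\mathbb E\phi(Z_t)$, which proves (11). ∎

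### B.3. Proof of Theorem 3.5

*(a)* The quantity $z\cdot\xi-|\xi|^2/2$ is negative when $|\xi|>2|z|$, and is always at most $|z||\xi|$. Hence, with $\xi=e^{u/2}x$,

$$z\cdot\xi-\tfrac12|\xi|^2\le2|z|^{2-1/p}|\xi|^{1/p}=2\big(e^{\kappa u}|z|^2\big)^{1-1/(2p)}|x|^{1/p}.$$

We have $M_u(z)=e^{F_u(z)-|z|^2/2}\int\xi e^{z\cdot\xi-|\xi|^2/2}d\mu$. By (5) and the moment assumption, $|M_u(z)|\le C$ whenever $e^{\kappa u}|z|^2$ is small enough. By (4), $\sup_{u\le u_1}|M_u(Z_u)|<\infty$ almost surely.

Apply variation of constants to (3) from time $t$, and let $t\to-\infty$. The initial term vanishes by (4), since $\lambda\ge\kappa$. So $Z_u$ is a standard Gaussian vector plus a term bounded by $C\sup_t|M_t(Z_t)|$. Lemma A.1 applies.

*(b)* Restricting the integral that defines $F$ to the unit ball around $e^{-u/2}z$ gives $F_u(z)\le C(|u|+\log(1+|z|))$. Use (8) with the constant weights $v=1$ and $w=2\sup_uQ(\lambda_u)$. Then (9) holds with $\ell=1$, and $G_{-n}\le C(n+\log(1+S))$. Integrating from $-n$ gives (10), and we conclude as in B.1. ∎

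## C. Spurious Solutions: Proof of Theorem 3.4

Both examples have the form $\mu=\tilde\mu*\mathsf N(0,I)$. Replacing $(\mu,r_s^2)$ by $(\tilde\mu,\tilde r_s^2)$, where $\tilde r_s^2=r_s^2+\beta_s^2$, changes neither $\rho_s$ nor $\Gamma_s$. Appendix A.1 therefore applies to $(\tilde\mu,\tilde r)$, with the same $\kappa$ and $\lambda$. Since $\tilde r_1=1$, the drift has linear growth up to $s=1$.

### C.1. Too Little Noise

For $\mu=\mathsf N(0,I)$, the drift is affine with slope $\dot{\tilde r}_s/\tilde r_s-g_s^2/(2\tilde r_s^2)$. The homogeneous equation has the solution

$$h_s=\tilde r_s\exp\int_s^1\frac{g_t^2}{2\tilde r_t^2}\,dt\asymp s^{(1-g_0^2/\sigma_0^2)/2},\qquad h_1=1.$$

If $g_0<\sigma_0$, then $h_s\to0$ as $s\to0$ and $\dot h$ is integrable. Adding $h_sy$ to the exact solution proves (a). ∎

### C.2. Too Much Noise

Assume $\lambda>2p-1$. It suffices to take $d=2$, since independent Gaussian coordinates can be appended. We first design a stable deterministic orbit, and then build a target whose drift follows it.

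Put $c_\pm=(\lambda\pm1)/2$, and choose $k_0$ with

$$\max\Big\{\frac1\lambda,\ \frac{\lambda(3-\lambda)}{1+\lambda},\ \frac\gamma{2-\gamma}\Big\}<k_0<\kappa.$$

This is possible because the middle term is less than $1$ when $p=1$ and negative when $p\ge2$. For $\tau=(\lambda-k_0)/(\lambda-1)$, the first two lower bounds say that

$$\tau<1+k_0,\qquad c_+\tau<\lambda.\tag{13}$$

**Step 1: A periodic covariance.**

**Lemma C.1.** *For every small $\eta>0$ there is a smooth periodic family $\Sigma(u)$ of symmetric positive definite $2\times2$ matrices, with period $P$, such that $\Sigma_{11}=\tau$, $|\Sigma_{12}|\le\eta$, $\Sigma_{22}\le\tau+1$, and:*

*(i) the equation $a'=(c_-\Sigma-\lambda/2)a$ has a solution with $a_1>0$, $|a_2|\le\eta a_1$ and $a(u+P)=e^{-kP/2}a(u)$ for some real $k$;*

*(ii) the equation $y'=(c_+\Sigma-\lambda/2)y$ is exponentially stable.*

*Proof.* Write $\Sigma=\tau I+\begin{pmatrix}0&h_1\\h_1&h_2\end{pmatrix}$. A period consists of four consecutive intervals. On each, one of $h_1,h_2$ is a smooth bump supported in the interior, and the other vanishes:

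1. $0\le h_1\le\eta$, with integral $\delta_1$.
2. $0\le h_2\le1$, with integral $\Lambda$.
3. $-\eta\le h_1\le0$, with integral $-\delta_2$.
4. $\eta-\tau\le h_2\le0$, with $h_2=\eta-\tau$ except within distance one of the ends.

Up to a scalar factor, the propagator of $y'=c_\pm\Sigma y$ over the first three intervals is

$$A_\pm=K(-c_\pm\delta_2)\begin{pmatrix}1&0\\0&e^{c_\pm\Lambda}\end{pmatrix}K(c_\pm\delta_1),\qquad K(x)=\begin{pmatrix}\cosh x&\sinh x\\\sinh x&\cosh x\end{pmatrix}.$$

Fix $\delta_2>0$ with $\tanh(c_-\delta_2)\le\eta/2$. For large $\Lambda$, define $\delta_1$ by

$$e^{c_+\Lambda}\tanh(c_+\delta_1)\tanh(c_+\delta_2)=1.$$

Then $(A_+)_{11}=0$. Since $c_+-c_-=1$, we can fix $\Lambda$ so large that $e^{c_-\Lambda}\tanh(c_-\delta_1)\le\eta/2$.

For the $c_-$ equation, the solution started at $e_1$ has slope $a_2/a_1$ in $[-\eta/2,\eta/2]$ throughout the first three intervals. By continuity, initial slopes in some interval $[-\eta_0,\eta_0]$ stay in $[-\eta,\eta]$. The fourth interval shrinks slopes monotonically, and returns them to $[-\eta_0,\eta_0]$ if it is long enough. A fixed point of this return map gives (i).

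The period map in (ii) is $e^{(c_+\tau-\lambda/2)P}\operatorname{diag}(1,\omega)A_+$, where $\omega=\exp(c_+\int h_2)$ and the integral is over the fourth interval. The matrix $\operatorname{diag}(1,\omega)A_+$ has trace $\omega(A_+)_{22}$ and determinant $\omega e^{c_+\Lambda}$. For small $\omega$ its eigenvalues are therefore nonreal, with modulus $(\omega e^{c_+\Lambda})^{1/2}$. As the fourth interval lengthens, the growth exponent in (ii) tends to $\frac12(c_+(\tau+\eta)-\lambda)$. By (13), this is negative for small $\eta$. ∎

With constants that do not depend on $P$, we have

$$a=a_1(e_1+O(\eta)),\qquad\Sigma a=a_1(\tau e_1+O(\eta)),\qquad a_1'/a_1=-k_0/2+O(\eta).\tag{14}$$

In particular, $k=k_0+O(\eta)$. We take $\eta$ small enough that $\gamma/(2-\gamma)<k<\kappa$.

**Step 2: An orbit and a potential.** Define

$$m(u)=c_-\int_u^\infty e^{-t/2}\Sigma(t)a(t)\,dt,\qquad\bar z(u)=e^{u/2}m(u)+a(u),\qquad N_u=e^{-ku/2}.$$

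Then $\bar z_1(u)\asymp|\bar z(u)|\asymp N_u$, and

$$\bar z'=\tfrac12\bar z-c_+a=-\tfrac\lambda2\bar z+c_+e^{u/2}m.\tag{15}$$

The first coordinate $m_1$ has negative derivative and decreases from $\infty$ to $0$. So $(u,y)\mapsto m(u)+ye_2$ is a smooth parametrization of the open right half-plane. With $H(u)=e^u(\Sigma(u)^{-1}-I)$, set $V(0)=0$ and

$$V(m(u)+ye_2)=c_-\int_u^\infty a\cdot\Sigma a\,dt+e^{u/2}a_2(u)\,y+\tfrac12H_{22}(u)\,y^2.$$

Checking the directions $m'$ and $e_2$ shows that $\nabla V(m)=e^{u/2}a$. Differentiating this identity gives

$$\nabla^2V(m)\,m'=c_-e^{u/2}(\Sigma-I)a=Hm'.$$

The symmetric matrices $\nabla^2V(m)$ and $H$ also share their $(2,2)$ entry. Since $m_1'\ne0$, they are equal. Consequently the function

$$\Psi_{u,z}(x)=V(x)+\tfrac12|z-e^{u/2}x|^2$$

has, for $z=\bar z(u)$, a critical point at $m(u)$ with Hessian $e^u\Sigma(u)^{-1}>0$.

Next we show that this point is the strict minimum on the whole curve, including $m(\infty)=0$. Fix $t$ and put $D(u)=e^{u/2}(m(u)-m(t))$. By (15), and because $m(u)$ is a critical point,

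$$\frac d{du}\Big[\Psi_{u,\bar z(u)}(m(t))-\Psi_{u,\bar z(u)}(m(u))\Big]=\tfrac12|D|^2-c_-a\cdot D.\tag{16}$$

The bracket vanishes at $u=t$. For $u>t$, (14) gives $a\cdot D<0$, so (16) is positive. For $u<t$, (14) shows that $D$ makes an angle $O(\eta)$ with $a(u)$, and that

$$0<|D|\le\Big(\frac{2c_-\tau}{1+k_0}+O(\eta)\Big)|a(u)|.$$

By (13), the right side of (16) is then at most $-c|a||D|$, once $\eta$ is fixed small enough. So the bracket is positive for $u\ne t$. Fatou's lemma extends this to $t=\infty$.

**Step 3: The target.** For $\delta>0$, define the closed set

$$\Omega=\{m(u)+ye_2:\ u\in\mathbb R,\ |y|\le\delta m_1(u)\}\cup\{0\}.$$

With $\theta=e^{-(1+k)P/2}$, the definitions give

$$\theta\Omega=\Omega,\qquad V(\theta x)=e^{-kP}V(x),\qquad\Psi_{u+P,\,e^{-kP/2}z}(\theta x)=e^{-kP}\Psi_{u,z}(x).\tag{17}$$

Since $V>0$ on the curve, $V(x)\asymp|x|^{2k/(1+k)}$ on $\Omega$ for small $\delta$.

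We claim that $\delta$ and $c$ can be chosen so that the following holds whenever $|z-\bar z(u)|\le cN_u$. The function $\Psi_{u,z}$ has a unique minimizer $x^*$ on $\Omega$, and $\xi^*=e^{u/2}x^*$ satisfies

$$\xi^*=e^{u/2}m(u)+\Sigma(u)(z-\bar z(u))+O(|z-\bar z(u)|^2/N_u),\tag{18}$$

$$\Psi_{u,z}(x)-\Psi_{u,z}(x^*)\ge c|e^{u/2}x-\xi^*|^2\qquad(x\in\Omega).\tag{19}$$

Moreover, the ball $\{x:|e^{u/2}x-\xi^*|\le cN_u\}$ lies in $\Omega$, and on it the reverse of (19) holds with a constant $C$.

By (17) it suffices to prove this for $u\in[0,P]$. For these $u$, the function $\Psi_{u,z}$ is uniformly convex on a ball of fixed radius around $m(u)$. On the part of the closed curve outside this ball, $\Psi_{u,\bar z(u)}$ exceeds its value at $m(u)$ by a fixed amount. This follows from Step 2, compactness, and quadratic growth at infinity. By continuity, the gap persists on $\Omega$ for small $\delta$, and then for $z$ near $\bar z(u)$. The implicit function theorem gives an interior minimizer satisfying (18). Convexity, the gap and quadratic growth give (19), and Taylor's formula gives its local reverse. This proves the claim.

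Let $\mu_\Omega$ be the probability measure proportional to $\mathbf 1_\Omega e^{-V}dx$. For $\epsilon\in(0,1)$ and $L>0$, set

$$\tilde\mu=\epsilon\mu_\Omega+(1-\epsilon)\delta_{-Le_1},\qquad\mu=\tilde\mu*\mathsf N(0,I).$$

The density of $\mu$ is smooth and positive. Since $2k/(1+k)>\gamma$, it integrates $e^{|x|^\gamma}$. From now on, constants may depend on $\epsilon$ but not on $L$.

Let $u\le u_1$ and $|z-\bar z(u)|\le cN_u$, with $c$ small enough that $z_1\ge0$. By (19) and its reverse, the posterior conditioned on $x\in\Omega$ has mean $\xi^*+O(1)$. Its unnormalized weight is at least $ce^{-\Psi_{u,z}(x^*)}$.

Since $\Psi_{u,z}(0)=|z|^2/2$ and $z_1\ge0$, (19) shows that the atom has posterior probability at most $Ce^{-c|\xi^*|^2-e^uL^2/2}$. Its distance from $\xi^*$ is at most $|\xi^*|+e^{u/2}L$. The product of these two bounds is $O(1)$, so

$$M_u(z)=\xi^*+O(1).\tag{20}$$

**Step 4: A solution that follows the orbit.** Start (3) at $\bar z(t)$ at time $t$, and put $E_u=Z_u-\bar z(u)$. Note that $|\lambda_u-\lambda|N_u\le C$. By (15), (18) and (20), as long as $|E_u|\le cN_u$,

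$$dE_u=\big[(c_+\Sigma-\lambda/2)E_u+O(1+|E_u|^2/N_u)\big]du+\sqrt{\lambda_u}\,dB_u.$$

Write $A=c_+\Sigma-\lambda/2$. By Lemma C.1(ii), there is a periodic positive definite $\Pi(u)$ with $\Pi'+A^\top\Pi+\Pi A=-I$. The drift of $\mathcal E=E\cdot\Pi E$ is at most

$$-|E|^2+C(1+|E|+|E|^3/N_u).$$

In a smaller tube $|E_u|\le c_0N_u$, this is at most $-\zeta\mathcal E+C$ for some $\zeta\in(0,k]$. Thus $e^{\zeta u}\mathcal E_u$ starts at zero, has drift at most $Ce^{\zeta u}$ in the tube, and is at least $c$ on its boundary. Optional stopping gives

$$\mathbb P\big(|E_{u'}|\le c_0N_{u'}\text{ for all }u'\in[t,u]\big)\ge1-Ce^{\zeta u}.\tag{21}$$

By (21) and linear growth, the laws of $Z_u$ are tight as $t\to-\infty$, for each fixed $u$. A diagonal subsequence and continuity of the flow yield a solution of (3) on $(-\infty,u_1]$, with convergence in law on compact intervals. The event in (21) is closed, so the limit satisfies (21) with $t=-\infty$.

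Hence $|Z_u|=O(e^{-ku/2})$ almost surely. Since $k<\kappa$, condition (4) holds, and by (7) the drift is integrable at $s=0$. Continuing the process to $s=1$ gives a solution of (1).

**Step 5: Its forecast is wrong.** By (21), there is a time $s_2>0$ at which $|X_{s_2}|\le C$ with probability at least $1-\epsilon$. Neither $s_2$ nor $C$ depends on $L$.

Since $\tilde\mu\ge\epsilon\mu_\Omega$, we have $F_u(z)\le C(1+|z|^2)$ for $u\le0$, uniformly in $L$. The first inequality in (5) then gives $|b^g_s(x)|\le C(1+|x|)$ on $[s_2,1]$, also uniformly in $L$.

So there is $K$, independent of $L$, with $\mathbb P(|X_1|\le K)\ge1-2\epsilon$. For large $L$ we have $\mu(|x|\le K)\le2\epsilon$. Therefore

$$d_{\rm TV}(\operatorname{Law}(X_1),\mu)\ge1-4\epsilon.$$

Replacing $\epsilon$ by $\epsilon/4$ proves Theorem 3.4(b), and completes the proof of Theorem 3.3. ∎
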